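# On the Self-Adaptation of a Two-Parent Genetic Algorithm in Convex Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer and Deb asked whether an evolutionary algorithm that uses only its parent population can travel exponentially fast along an arbitrarily oriented ridge. We show that a genetic algorithm (GA) without mutation, adapted step sizes, or a covariance matrix does so on every ridge of exponent at least one. We also show that it minimizes convex functions in polynomial time. The GA starts from a uniformly sampled population and creates one child on the line through two parents, with a spread distribution that satisfies a dimension-dependent balance condition. The child replaces its first parent unless it is worse than the whole population. The worst individual is chosen as first parent with a small, inverse polynomial probability. On every closed convex function with bounded sublevel sets, this GA converges linearly, in expectation and almost surely, with a rate bound that does not depend on the function. Neither smoothness nor strong convexity is assumed. In dimension $N$, a population of $N+2$ individuals suffices. The polynomial has large degree, and no practical efficiency is claimed.

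**Keywords**

Self-adaptation, Real-coded genetic algorithms, Line crossover, Linear convergence, Convex optimization, Ridge functions, Affine invariance

## I. Introduction

Simulated binary crossover (SBX) [2], blend crossover [3], and fuzzy recombination [4] place children at a distance proportional to the distance between their parents. Beyer and Deb [1] argued that this makes real-coded genetic algorithms (GAs) self-adaptive, with the population taking over the role of the strategy parameters of an evolution strategy (ES). They required a self-adaptive algorithm to converge linearly on spherical, elliptic, and rotated landscapes, and to move exponentially fast along ridges. Their calculations for GAs concern flat landscapes. For rotated ridges, they left open whether any algorithm can achieve exponential progress from parental information alone [1, Sec. II-C].

Rigorous results have since been obtained mainly for ESs. They cover the sphere and smooth scaling-invariant functions [5], [6], smooth strongly convex functions [7], and neighborhoods of nondegenerate minima [8]. Linear convergence of CMA-ES is known on ellipsoidal functions [9]. Without smoothness, step-size adaptation can converge prematurely [10]. Step-size rules on ridges are compared in [11]. For GAs there are convergence analyses based on mean-field models with mutation [12], [13]. We are not aware of a published polynomial bound on general convex functions for a GA driven by two-parent crossover alone. It is not evident that one should exist, because a population can flatten in the very direction in which it has to move. This is how the Nelder–Mead simplex fails on a strictly convex function of two variables [14].

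In this paper, we prove that a two-parent GA can avoid this failure on all closed convex functions with bounded sublevel sets. The population adapts to position, scale, and orientation by itself, and the convergence rate has a lower bound that is inverse polynomial in the dimension. The same GA answers the ridge question affirmatively. Specialized methods, which maintain a cutting-plane model or a rounding transformation, need far fewer evaluations [15], [16]. What is new is that crossover and comparisons suffice.

The components of the algorithm are known. The crossover is the stretch move of Goodman and Weare [17], a relative of adaptive direction sampling [18], and our balance condition is their detailed balance with the Metropolis factor absorbed into the spread distribution. Comparison with the worst individual is used in controlled random search [19] and nested sampling [20]. The analysis borrows the overlap argument for geometric random walks [21], pointwise Sobolev inequalities [22], and weighted transition operators [23]. Its main step is a Hardy-type inequality for the entire population. This inequality covers arbitrarily degenerate configurations, so the population is never assumed to be well spread or in equilibrium.

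Section II defines the GA and states the results. Section III analyzes crossover inside a fixed convex set. Section IV adds selection and proves linear convergence, and Section V treats ridges.

## II. A Two-Parent GA and Its Behavior

We minimize a function $f$ on $\mathbb R^N$, $N\ge2$. The letters $C,c$ denote positive absolute constants whose values may change from line to line.

### A. The crossover operator

Parents $x_i$ and $x_j$ produce the child

$$y=x_j+z\,(x_i-x_j),\qquad z=e^{s}. \tag{1}$$

With $\beta=2z-1$, this is one of the two children in [1, Eq. (11)], with the same $\beta$ in all coordinates. We assume that $\mathrm E|s|<\infty$ and that the density $p$ of $s$ satisfies

$$p(s)=e^{Ns}p(-s), \tag{2}$$

$$p(s)\le N\ \text{ for all } s,\qquad p(s)\ge N/12\ \text{ for } |s|\le 1/N. \tag{3}$$

We call (2) the *balance condition*. One example is the log-normal rule $s\sim\mathcal N(1/(2N),1/N^2)$. Another is $p(s)=\frac{3N}{8}e^{Ns/2-N|s|}$, for which $z$ follows a two-sided power law, as the spread factor of SBX does.

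Write $H^q_s(x)=q+e^s(x-q)$. This map has Jacobian $e^{Ns}$. A change of variables and (2) therefore give, for measurable $\Psi\ge0$,

$$\iint\Psi(x,H^q_sx)\,p(s)\,ds\,dx=\iint\Psi(H^q_sx,x)\,p(s)\,ds\,dx. \tag{4}$$

### B. The algorithm

The state is a population $X=(x_1,\dots,x_\mu)$. Let $F(X)=\max_k f(x_k)$, and let $w$ be the index of a worst individual, with ties broken uniformly at random. One generation consists of three steps.

1. With probability $\kappa$, put $i=w$. Otherwise choose $i\ne w$ uniformly.
2. Choose $j\ne i$ uniformly and create $y$ by (1).
3. If $f(y)\le F(X)$, replace $x_i$ by $y$.

A generation costs one evaluation of $f$. The algorithm is invariant under invertible affine maps of the search space and under strictly increasing transformations of $f$. Throughout, we assume

$$\mu\ge N+2,\qquad 0<\kappa\le\frac{c_0}{N^{9}\sqrt\mu}, \tag{5}$$

where the absolute constant $c_0$ is fixed in Section IV. This permits $\mu=N+2$. With $N$ or fewer individuals, the population could never leave a hyperplane. For $\mu\ge N^{18}/c_0^2$, it also permits $\kappa=1/\mu$, which is uniform random mating.

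The initial individuals are independent and uniform on a bounded Borel set $B$ of positive volume with $f_B:=\sup_Bf<\infty$. The set $B$ need not be near the optimum. We write $X^{(g)}$ for the population after $g$ generations and $F^{(g)}=F(X^{(g)})$. Since $F^{(g)}$ never increases, all individuals remain in $K_B:=\{f\le f_B\}$.

### C. Population mean and variance in flat fitness landscapes

Suppose that $f$ is constant and $\mathrm Ez^2<\infty$. Then $(i,j)$ is a uniform ordered pair, and the displacement $(z-1)(x_i-x_j)$ has mean zero. For the population variance $V$ of any coordinate, expanding the square gives

$$\mathrm E\big[V^{(g+1)}\mid X^{(g)}\big]=V^{(g)}\Big(1+\frac{2\,\mathrm E(z-1)}{\mu-1}+\frac{2\,\mathrm E(z-1)^2}{\mu}\Big).$$

Condition (2) implies $\mathrm Es>0$ and hence $\mathrm Ez>1$. Thus the expected mean is preserved and the expected variance grows exponentially, as the first two postulates of [1] demand.

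### D. Behavior in convex fitness landscapes

Both theorems concern the GA and initialization just described, under the assumptions of Section II-A and (5).

**Theorem 1.** *Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $K_B$ be bounded. Put $f^*=\min f$ and $\rho=(\operatorname{vol}K_B/\operatorname{vol}B)^{1/N}$. Then, for all $g\ge0$,*

$$\mathrm E\big[F^{(g)}-f^*\big]\le2\rho\,(f_B-f^*)\exp\Big(-\frac{c\,\kappa\,g}{\mu^2N^6}\Big). \tag{6}$$

*Moreover, almost surely, $\limsup_{g\to\infty}g^{-1}\ln(F^{(g)}-f^*)\le-c\kappa/(\mu^2N^6)$.*

Take $\mu=N+2$ and the largest $\kappa$ allowed by (5). Then the expected error of the worst individual is at most $\varepsilon(f_B-f^*)$ after $O(N^{17.5}\ln(2\rho/\varepsilon))$ evaluations. Ill-conditioning and poor initialization enter this bound only through $\ln\rho$. Convex constraints are included, since $f$ may take the value $+\infty$.

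A ridge with unit axis $v$ is a function

$$f(x)=-v\cdot x+d\,|x^\perp|^\alpha,\qquad x^\perp=x-(v\cdot x)v,\qquad d>0. \tag{7}$$

We measure the distance traveled by the position of the last individual, $r(g)=\min_k v\cdot x_k^{(g)}$.

**Theorem 2.** *For every $v$, every $d>0$, and every $\alpha\ge1$, almost surely*

$$r(g)\ge\exp\Big(\frac{c\,g}{\mu N^{10}}\Big)\quad\text{for all large }g. \tag{8}$$

*If $\alpha>1$, the same lower bound holds for $-F^{(g)}$.*

## III. Analysis of the Crossover Operator in a Fixed Convex Set

### A. Definition of the variation measure

Let $K\subset\mathbb R^N$ be closed and convex, with positive volume. Norms of functions are $L^2$ norms with respect to Lebesgue measure, and functions are taken to be Borel. For $q\in K$ and real $\varphi\in L^2(K)$, define

$$D_q(\varphi)=\int_K\int\big(\varphi(H_s^qx)-\varphi(x)\big)^2\,\mathbf 1[H^q_sx\in K]\,p(s)\,ds\,dx. \tag{9}$$

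For $\varphi\in L^2(K^m)$, obtain $D_{ij}(\varphi)$ by applying $D_{x_j}$ in the variable $x_i$ and integrating over the other variables. Let $\overline D(\varphi)$ be the average of $D_{ij}(\varphi)$ over all ordered pairs $i\neq j$.

The aim of this section is the following result.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ such that the following holds for all $m\ge N+1$ and $\varphi\in L^2(K^m)$.*

*(a) If $K+\mathbb R_+v\subset K$ for some $v\ne0$, then*

$$\|\varphi\|^2\le C_1N^9\,\overline D(\varphi). \tag{10}$$

*(b) Let $x^*\in K$ and $0<h\le1/(4N^5)$. Let $\sigma(X)$ be the fraction of the $m$ individuals lying in the layer $K_h:=K\setminus\big(x^*+(1-h)(K-x^*)\big)$. Then*

$$\int_{K^m}\sigma\varphi^2\le C_1N^9\,\overline D(\varphi)+C_1N^{5/2}\sqrt h\,\|\varphi\|^2. \tag{11}$$

No quantity describing the shape of $K$ appears in these bounds.

It suffices to treat $m=N+1$. For larger $m$, apply that case to each set of $N+1$ indices with the other variables fixed, then integrate and average. We therefore label the individuals $x_0,\dots,x_N$. Outside a null set, they are affinely independent.

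### B. From crossover lines to arbitrary directions

Fix affinely independent $x_1,\dots,x_N\in K$, and let $E$ be the hyperplane through them. For $\theta\in\mathbb R^N$, write

$$x[\theta]=x+\sum_{j=1}^N\theta_j(x_j-x),\qquad\text{and put}\quad\delta=\frac1{20N^2}.$$

**Lemma 1.** *For every $\varphi\in L^2(K)$ there is a function $\omega\ge0$ on $K$ with*

$$\|\omega\|^2\le CN\sum_{j=1}^ND_{x_j}(\varphi) \tag{12}$$

*such that, whenever $x\in K\setminus E$, $x'=x[\theta']\in K$, and $|\theta'|_1\le\delta$,*

$$|\varphi(x)-\varphi(x')|\le\sqrt2\,\big(\omega(x)+\omega(x')\big). \tag{13}$$

*The entries of $\theta'$ may have either sign.*

*Proof.* First consider one center $q\in K$. For $s\ge0$, the contraction $H^q_{-s}$ maps $K$ into $K$, and $\|\psi\circ H^q_{-s}\|\le e^{Ns/2}\|\psi\|$ for every $\psi$. Put $\Delta(s)=\|\varphi\circ H^q_{-s}-\varphi\|$. For $s,s'\in[0,1/(2N)]$, the identity

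$$\varphi\circ H^q_{-s}-\varphi=(\varphi\circ H^q_{-s-s'}-\varphi)-(\varphi\circ H^q_{-s'}-\varphi)\circ H^q_{-s}$$

gives $\Delta(s)\le\Delta(s+s')+e^{1/4}\Delta(s')$. Squaring, averaging over $s'$, and using (3), we obtain

$$\Delta(s)^2\le CN\int_0^{1/N}\Delta(s')^2\,ds'\le C\,D_q(\varphi),\qquad0\le s\le\frac1{2N}. \tag{14}$$

Next let $\Theta=\{\theta\ge0:\sum_j\theta_j\le1/(4N)\}$. For $\theta\in\Theta$, put $\theta_0=1-\sum_{j\ge1}\theta_j$. The map $x\mapsto x[\theta]$ is the composition of contractions toward $x_1,\dots,x_N$, in this order, with ratios

$$\frac{\theta_0+\dots+\theta_{j-1}}{\theta_0+\dots+\theta_j},\qquad j=1,\dots,N.$$

Their product is $\theta_0\ge e^{-1/(2N)}$. Hence (14) applies to each contraction, and every partial composition has Jacobian at least $e^{-1/2}$. Telescoping and the Cauchy–Schwarz inequality give

$$\int_K\big(\varphi(x[\theta])-\varphi(x)\big)^2dx\le CN\sum_jD_{x_j}(\varphi).$$

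Define $\omega(x)^2$ as the average of $(\varphi(x[\theta])-\varphi(x))^2$ over $\theta\in\Theta$. Then (12) holds. For $x\notin E$, the number $\omega(x)^2$ is the mean of $(\varphi-\varphi(x))^2$ over the simplex $S(x)=\{x[\theta]:\theta\in\Theta\}\subset K$.

It remains to compare $S(x)$ and $S(x')$. We have $x'[\theta]=x[\theta+\theta_0\theta']$. This point belongs to $S(x)$ if $\theta_j\ge|\theta'_j|$ for all $j\ge1$ and $\sum_{j\ge1}\theta_j\le1/(4N)-\delta$. These $\theta$ fill a fraction at least $(1-8N\delta)^N\ge3/5$ of $\Theta$. Also,

$$\operatorname{vol}S(x')=\Big(1-\sum_j\theta'_j\Big)\operatorname{vol}S(x)\ge\tfrac{19}{20}\operatorname{vol}S(x).$$

Thus $S(x)\cap S(x')$ occupies at least half of each simplex. The triangle inequality in $L^2$ of the uniform distribution on this intersection gives (13). ∎

In the next two subsections we use

$$Q=\Big\{\sum_{j=1}^N q_jx_j:\ \sum_jq_j=1,\ \sum_j|q_j|\le2N\Big\}\subset E,\qquad t=\frac{\delta}{2N}=\frac1{40N^3}.$$

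For $q\in Q$, the point $x+t(x-q)$ equals $x[\theta']$ with $\theta'_j=-tq_j$. So (13) applies to it whenever $x\in K\setminus E$ and the point lies in $K$.

### C. Sets containing a ray

We prove Proposition 1(a). Write $v=\sum_{k=0}^Nb_kx_k$ with $\sum_kb_k=0$, and consider the configurations in which $b_0$ is a largest coefficient. Then $b_0>0$. At most $N-1$ of the other coefficients are positive, so

$$\sum_{j\ge1}|b_j|\le2(N-1)b_0+b_0.$$

Consequently $q=x_0-v/b_0=-\sum_{j\ge1}(b_j/b_0)x_j$ lies in $Q$. In other words, $x_0$ belongs to

$$\Omega=\{q+uv\in K:\ q\in Q,\ u>0\}.$$

Fix $x_1,\dots,x_N$, and regard $\varphi$ as a function of $x_0$. Outside a null set, $v$ is not parallel to $E$. The map

$$\Phi(q+uv)=q+(1+t)uv$$

sends $\Omega$ into itself, has Jacobian $1+t$, and has the form $x\mapsto x+t(x-q)$. By (13),

$$\|\varphi\|_{\Omega}\le\|\varphi\circ\Phi\|_\Omega+\|\varphi-\varphi\circ\Phi\|_\Omega\le(1+t)^{-1/2}\|\varphi\|_\Omega+2\sqrt2\,\|\omega\|.$$

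Together with (12), this yields

$$\|\varphi\|_\Omega^2\le Ct^{-2}\|\omega\|^2\le CN^7\sum_jD_{x_j}(\varphi).$$

Integrate over $x_1,\dots,x_N$, and sum over the $N+1$ possible indices of a largest coefficient. The result is $\|\varphi\|^2\le CN^7\sum_{i\ne j}D_{ij}(\varphi)\le CN^9\overline D(\varphi)$. ∎

### D. The boundary layer

We prove Proposition 1(b). Write $x^*=\sum_{k=0}^Nb_kx_k$ with $\sum_kb_k=1$, and put $L=(Nh)^{-1/2}\ge2N$. Call a configuration *far* if $\max_kb_k>L$, and *near* otherwise. In a far configuration, the population is very thin in the direction of $x^*$.

*Far configurations.* Suppose $b_0=\max_kb_k>L$. As before,

$$\sum_{j\ge1}|b_j|\le2(N-1)b_0+b_0-1\le2N(b_0-1).$$

Hence $q=\sum_{j\ge1}b_jx_j/(1-b_0)$ lies in $Q$, and $x_0=q+(x^*-q)/b_0$. Thus $x_0\in\Omega(1/L)$, where

$$\Omega(\bar u)=\{q+u(x^*-q)\in K:\ q\in Q,\ 0<u<\bar u\}.$$

Fix $x_1,\dots,x_N$ with $x^*\notin E$, which excludes only a null set. In the coordinates $(q,u)$, the measure $(1-u)^{-(N-1)}dx$ is a constant multiple of $dq\,du$. On $\Omega(1/(2N))$, it lies between $dx$ and $2\,dx$. Let $M(\bar u)$ be the $L^2$ norm of $\varphi$ on $\Omega(\bar u)$ for this measure.

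Assume $(1+t)\bar u\le1/(2N)$. The map $u\mapsto(1+t)u$ moves each point of $\Omega(\bar u)$ along the segment toward $x^*$. By convexity, its image lies in $\Omega((1+t)\bar u)$. It again has the form $x\mapsto x+t(x-q)$, so (13) gives

$$M(\bar u)\le(1+t)^{-1/2}M\big((1+t)\bar u\big)+4\|\omega\|.$$

Iterate from $\bar u=1/L$ until the argument lies in $(1/(4N),1/(2N)]$. Summing the geometric series gives

$$M(1/L)\le\sqrt{8N/L}\;\|\varphi\|_{L^2(K)}+C\|\omega\|/t.$$

We square, use (12), integrate over $x_1,\dots,x_N$, and sum over the index of a largest coefficient. This gives

$$\int_{\rm far}\varphi^2\le\frac{CN^2}{L}\|\varphi\|^2+CN^9\overline D(\varphi). \tag{15}$$

*Near configurations.* Here $\sum_k|b_k|\le4NL$. Again fix $x_1,\dots,x_N$, and put $\tau_0=\delta/(4NL)$. For $0\le\tau\le\tau_0$, the point

$$y_\tau=x_0+\tau(x^*-x_0)=x_0[\tau b_1,\dots,\tau b_N]$$

lies in $K$, and (13) applies. Therefore

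$$\varphi(x_0)^2\le3\varphi(y_\tau)^2+6\omega(x_0)^2+6\omega(y_\tau)^2. \tag{16}$$

The map $x_0\mapsto y_\tau$ has Jacobian $(1-\tau)^N\ge1/2$.

For fixed $y$, consider the values of $\tau$ for which the preimage $x^*+(y-x^*)/(1-\tau)$ lies in $K_h$. Any two such values $\tau<\tau'$ satisfy $(1-\tau')/(1-\tau)>1-h$, so they differ by less than $h$.

Average (16) over $\tau\in[0,\tau_0]$, and integrate over those $x_0\in K_h$ that give a near configuration. The result is at most

$$\frac{6h}{\tau_0}\|\varphi\|^2_{L^2(K)}+18\|\omega\|^2.$$

Integrating over the other individuals and averaging over the index of the distinguished one, we find

$$\int_{\rm near}\sigma\varphi^2\le CN^3Lh\,\|\varphi\|^2+CN^2\overline D(\varphi). \tag{17}$$

Since $\sigma\le1$ and $N^2/L=N^3Lh=N^{5/2}\sqrt h$, Eqs. (15) and (17) imply (11). ∎

## IV. Analysis of the GA in Convex Fitness Landscapes

We now prove Theorem 1. Subtracting a constant, assume $f^*=f(x^*)=0$. We may assume $f_B>0$, as otherwise there is nothing to prove. Fix

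$$c_0=\frac1{112\,C_1},\qquad h=\frac{1}{(1400\,C_1)^2\mu N^5},\qquad a=\frac{5000\,\mu N}{h}. \tag{18}$$

### A. The weighted transition operator

Let $\mathcal X=\{X\in K_B^\mu:F(X)>0\}$. A level set of a convex function above its minimum lies in the boundary of a convex set, and so has measure zero. Hence almost every $X\in\mathcal X$ has a unique worst individual.

Let $X'$ be the successor of $X$. Extending functions by zero outside $\mathcal X$, define

$$(T\varphi)(X)=\mathrm E\Big[\Big(\frac{F(X')}{F(X)}\Big)^a\varphi(X')\ \Big|\ X\Big]. \tag{19}$$

This operator preserves nonnegativity. It is bounded on $L^2(\mathcal X)$, because the weight is at most one and, by (4), the proposal for each pair $(i,j)$ preserves Lebesgue measure.

We use Berger's power inequality [24]. If $T$ is a bounded operator on a complex Hilbert space and $|\langle\varphi,T\varphi\rangle|\le\lambda\|\varphi\|^2$ for all $\varphi$, then $|\langle\varphi,T^g\varphi\rangle|\le\lambda^g\|\varphi\|^2$. Consequently,

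$$\|T^g\|\le2\lambda^g. \tag{20}$$

Since $|\langle\varphi,T\varphi\rangle|\le\langle|\varphi|,T|\varphi|\rangle$, it suffices to consider $\varphi\ge0$.

### B. Generations in which the worst individual stays

Fix $w$ and $x_w$. Up to a null set, the other individuals range over $K^{\mu-1}$, where $K=\{f\le f(x_w)\}$. A generation with $i\ne w$ leaves $F$ unchanged and accepts exactly the children in $K$. By (4), its quadratic form on $L^2(K^{\mu-1})$, for a fixed pair $(i,j)$, equals $\|\varphi\|^2-\frac12D_{ij}(\varphi)$.

Let $\mathcal D$ be the quantity $\overline D(\varphi)$ for these $\mu-1$ individuals, integrated over $x_w$ and summed over $w$. At least half of the pairs with $i\ne w$ also have $j\ne w$. These generations therefore contribute at most

$$(1-\kappa)\big(\|\varphi\|^2-\mathcal D/4\big) \tag{21}$$

to $\langle\varphi,T\varphi\rangle$.

Call $x_j$ *shallow* in $X$ if $f(x_j)>(1-h)F(X)$. Let $n(X)$ count the shallow individuals other than the worst, and put

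$$A=\int_{\mathcal X}\frac{n(X)}{\mu-1}\,\varphi(X)^2\,dX.$$

By convexity, $f\le(1-h)F(X)$ on $x^*+(1-h)(K-x^*)$. So shallow individuals lie in $K_h$, and Proposition 1(b) gives

$$A\le C_1N^9\mathcal D+C_1N^{5/2}\sqrt h\,\|\varphi\|^2. \tag{22}$$

### C. Generations in which the worst individual is chosen

Now condition on $i=w$. Every child with $s\le0$ is accepted, by convexity. By (3), rejected children thus contribute at most $\frac{11}{12}\|\varphi\|^2$.

For accepted children, let $\nu$ be the measure on tuples $(i,j,X,X')$ given by

$$\frac1{\mu-1}\sum_{i\ne j}p(s)\,ds\,dX,$$

where $X'$ is $X$ with $x_i$ replaced by $H_s^{x_j}x_i$. By (4), $\nu$ is invariant under exchanging $X$ and $X'$. The contribution of accepted children is

$$W=\int_{\mathcal A}\varphi(X)\,\varphi(X')\Big(\frac{F(X')}{F(X)}\Big)^ad\nu,$$

where $\mathcal A$ consists of the accepted moves with $i=w(X)$ and $X,X'\in\mathcal X$. Split $\mathcal A$ into $\mathcal A_1$, where $x_j$ is shallow in $X$, and its complement $\mathcal A_2$. Write $W=W_1+W_2$ accordingly.

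*The second parent is shallow.* By definition, $\int_{\mathcal A_1}\varphi(X)^2d\nu\le A$. Since $F(X')\le F(X)$, the individual $x_j$ is also shallow in $X'$, where it may be the worst. Given $X'$, there are thus at most $n(X')+1$ choices of $j$, each with $\mu-1$ choices of $i$. The symmetry of $\nu$ yields

$$\int_{\mathcal A_1}\varphi(X')^2d\nu\le\mu A+\|\varphi\|^2.$$

By the Cauchy–Schwarz inequality and $\mu\ge4$,

$$W_1\le\sqrt\mu\,A+\sqrt A\,\|\varphi\|\le14\sqrt\mu\,A+\frac{\|\varphi\|^2}{100}. \tag{23}$$

*The second parent is not shallow.* Clearly $\int_{\mathcal A_2}\varphi(X)^2d\nu\le\|\varphi\|^2$. Now fix $X'$ and $(i,j)$. By the symmetry of $\nu$, we may write the old position of individual $i$ as $y(s)=x_j+e^s(x_i'-x_j)$, where $s$ has density $p$. Membership in $\mathcal A_2$ requires

$$F(X')\le F(X)=f(y(s))<\infty,\qquad f(x_j)\le(1-h)f(y(s)). \tag{24}$$

If $s_1<s$ both satisfy (24), convexity along the ray from $x_j$ gives

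$$
\begin{aligned}
f(y(s))&\ge f(y(s_1))+(e^{s-s_1}-1)\big(f(y(s_1))-f(x_j)\big)\\
&\ge F(X')\big(1+h(e^{s-s_1}-1)\big)\ \ge\ F(X')\,e^{h(s-s_1)}.
\end{aligned}
$$

In particular, the set of admissible $s$, if nonempty, has a finite infimum. Letting $s_1$ tend to it and using $p\le N$, we get

$$\int_{(24)}\Big(\frac{F(X')}{f(y(s))}\Big)^{2a}p(s)\,ds\le N\int_0^\infty e^{-2ahs}\,ds=\frac N{2ah}.$$

The pairs $(i,j)$ have total weight $\mu$. Another application of the Cauchy–Schwarz inequality gives

$$W_2\le\sqrt{\frac{\mu N}{2ah}}\;\|\varphi\|^2=\frac{\|\varphi\|^2}{100}. \tag{25}$$

### D. Determination of the convergence rate

Collecting (21), (23), and (25),

$$\langle\varphi,T\varphi\rangle\le(1-\kappa)\Big(\|\varphi\|^2-\frac{\mathcal D}4\Big)+\kappa\Big(\frac{11}{12}+\frac2{100}\Big)\|\varphi\|^2+14\kappa\sqrt\mu\,A.$$

By (5), (18), and (22), the last term is at most $\mathcal D/8+\kappa\|\varphi\|^2/100$. Since $\kappa\le1/2$, the terms containing $\mathcal D$ have a nonpositive sum. Hence

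$$\langle\varphi,T\varphi\rangle\le(1-\kappa/20)\,\|\varphi\|^2. \tag{26}$$

The initial density $\pi_0$ has norm $(\operatorname{vol}B)^{-\mu/2}$, and $\|\mathbf 1_{\mathcal X}\|\le(\operatorname{vol}K_B)^{\mu/2}$. The weights in (19) telescope along a run. So (20) and (26) give

$$\mathrm E\big[(F^{(g)})^a\big]=\langle\pi_0F^a,T^g\mathbf 1_{\mathcal X}\rangle\le2f_B^a\,\rho^{N\mu/2}e^{-\kappa g/20}.$$

As $a\ge N\mu$ and $\rho\ge1$, Jensen's inequality yields

$$\mathrm EF^{(g)}\le2\rho f_B\,e^{-\kappa g/(20a)}.$$

By (18), $a$ is a constant multiple of $\mu^2N^6$, which proves (6). The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma. ∎

## V. Analysis of the GA on Ridge Functions

We prove Theorem 2 for $f$ as in (7). In this section, $C'$ and $c'$ denote positive constants that may depend on $f$, $B$, and the parameters of the GA, but not on $g$.

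### A. Escape from bounded regions

Let $T$ now be the unweighted transition operator on $L^2(K_B^\mu)$. Level sets of $f$ have measure zero, and every sublevel set $K$ satisfies $K+\mathbb R_+v\subset K$. Thus (21) still holds, and Proposition 1(a) gives $\mathcal D\ge\|\varphi\|^2/(C_1N^9)$.

Given $i=w$, rejected children contribute at most $\|\varphi\|^2$. For accepted children, $\int_{\mathcal A}\varphi(X)^2d\nu\le\|\varphi\|^2$ and $\int_{\mathcal A}\varphi(X')^2d\nu\le\mu\|\varphi\|^2$, so they contribute at most $\sqrt\mu\,\|\varphi\|^2$. Hence

$$\langle\varphi,T\varphi\rangle\le\Big(1-\frac1{8C_1N^9}+\kappa\sqrt\mu\Big)\|\varphi\|^2\le(1-\eta)\|\varphi\|^2,\qquad\eta=\frac1{16C_1N^9}.$$

Apply (20) to the initial density and to the indicator of the populations contained in a ball of radius $R$ about the origin. This gives

$$\Pr\big[\max_k|x_k^{(g)}|\le R\big]\le C'R^{N\mu/2}e^{-\eta g}.$$

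Put $\lambda=\eta/(N\mu)$ and $R=e^{\lambda g}$. These probabilities are summable, so almost surely

$$\max_k|x_k^{(g)}|>e^{\lambda g}\quad\text{for all large }g. \tag{27}$$

### B. Determining the distance traveled

We first show that no individual is left behind.

**Lemma 2.** *Let $u:K_B\to[0,\infty)$ be continuous and concave, and put $U(g)=\max_ku(x_k^{(g)})$. Almost surely, for all large $g$,*

$$\min_ku(x_k^{(g)})\ge\frac{g^{-2\sqrt g}}{4N}\;U\big(g-\lfloor\sqrt g\rfloor\big). \tag{28}$$

*Proof.* Call generation $n\ge2$ *harmful* if it replaces $x_i$ by a child $y$ with $u(y)<\epsilon\,u(x_i)$, where $\epsilon=n^{-2}$.

For $z\le1$, concavity gives $u(y)\ge z\,u(x_i)$. Harm then requires $z<\epsilon$, which by (2) has probability at most $\epsilon^N$.

Suppose that two values $1<z<z'$ are both harmful for the same parents. The child for $z$ is a convex combination of $x_i$ and the child for $z'$. The weight of $x_i$ is $(z'-z)/(z'-1)\ge1-z/z'$, so $1-z/z'<\epsilon$. The harmful positive values of $s$ therefore lie in an interval of length $2\epsilon$, which has probability at most $2N\epsilon$. By the Borel–Cantelli lemma, only finitely many generations are harmful.

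Now fix an index $k$. Say that $k$ *catches up* in a generation if it maximizes $u$ at the start of that generation, or if it is crossed as first parent with a maximizer and $s\in[-1/N,-1/(2N)]$. In the second case, the child is accepted and its value is at least $1/(4N)$ times the current maximum.

In every generation, catching up has conditional probability at least some $c'>0$. The probability that some index fails to catch up in the last $\lfloor\sqrt g\rfloor$ generations is at most $\mu(1-c')^{\lfloor\sqrt g\rfloor}$, which is summable.

Thus, for large $g$, every index catches up within this window and no generation in it is harmful. Before $k$ catches up, $U$ shrinks by a factor of at most $g^2$ per generation. Afterwards the same holds for $u(x_k)$. This proves (28). ∎

Take $u(x)=f_B+v\cdot x$. On $K_B$, we have $u(x)\ge d|x^\perp|^\alpha\ge0$. Since $\alpha\ge1$, it follows that $|x|\le C'(1+u(x))$ there. Eqs. (27) and (28) now give

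$$r(g)\ge e^{\lambda g-o(g)}\quad\text{almost surely}. \tag{29}$$

As $\lambda=1/(16C_1\mu N^{10})$, this proves (8).

### C. Determining the fitness gain

Let $\alpha>1$, and now take the concave function $u=f_B-f$. Put

$$M_g=1+\max_{n\le g}U(n),\qquad R_g=1+\max_{n\le g}\max_k\big|(x_k^{(n)})^\perp\big|,\qquad\gamma=\max(\alpha,2).$$

For $|y|,|y'|\le R$ and $0\le\vartheta\le1$, uniform convexity gives

$$\vartheta|y|^\alpha+(1-\vartheta)|y'|^\alpha-|\vartheta y+(1-\vartheta)y'|^\alpha\ge c'\vartheta(1-\vartheta)R^{\alpha-\gamma}|y-y'|^\gamma. \tag{30}$$

For $\alpha\le2$, this follows from the lower bound $\alpha(\alpha-1)R^{\alpha-2}$ on the Hessian. For $\alpha\ge2$, it follows from Clarkson's inequality at $\vartheta=1/2$ and concavity of the left side in $\vartheta$.

Consider an accepted move up to generation $g$. The two parents and the child are collinear. Let $\ell$ be the distance between the outer two points after projection onto $v^\perp$. The projected displacement of the replaced individual is $\vartheta\ell$, where $\vartheta=1-e^{-|s|}$. All three values of $u$ lie in $[0,M_g]$, and the linear part of $f$ cancels from a convexity defect. Therefore (30) gives

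$$(\vartheta\ell)^\gamma\le\vartheta\ell^\gamma\le C'e^{|s|}M_gR_g^{\gamma-\alpha}.$$

Since $\mathrm E|s|<\infty$, the largest $|s|$ in the first $g$ generations is $o(g)$ almost surely. Adding at most $g$ displacements, we obtain

$$R_g\le C'+e^{o(g)}\big(M_gR_g^{\gamma-\alpha}\big)^{1/\gamma},$$

and hence $R_g^\alpha\le e^{o(g)}M_g$. The identity $f_B+v\cdot x=u(x)+d|x^\perp|^\alpha$ and (29) then imply $M_g\ge e^{\lambda g-o(g)}$.

Choose $n\le g-\lfloor\sqrt g\rfloor$ to maximize $U(n)$. Then $U(n)\ge e^{\lambda g-o(g)}$, and $n\to\infty$ as $g\to\infty$. There is a $g'\le g$ with $g'-\lfloor\sqrt{g'}\rfloor=n$. Lemma 2 and the monotonicity of $F^{(g)}$ give

$$f_B-F^{(g)}\ge f_B-F^{(g')}\ge e^{\lambda g-o(g)}.$$

This completes the proof of Theorem 2. ∎

## VI. Conclusions

Under the balance condition (2), the bounds (3), and the weak selection (5), a population of $N+2$ points carries all the information needed for self-adaptation in convex landscapes. Two-parent crossover then converges linearly on every closed convex function with bounded sublevel sets, with a rate bound independent of the function. It also moves the whole population exponentially fast along every rotated ridge with $\alpha\ge1$, which answers the question raised in [1].

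The balance condition gives a precise form to the bias toward expansion recommended in [1]. Stretching by a factor $z$ should be $z^N$ times as likely, on the logarithmic scale, as the opposite contraction. This implies variance growth in flat landscapes and, through Proposition 1, also counteracts collapse in any single direction.

Several questions remain open. The exponents have not been optimized. On the unbounded sharp ridge ($\alpha=1$), we have proved exponential travel but not exponential fitness gain. Finally, the proofs use convexity of $f$ and the exact symmetry (4), so they cover neither general unimodal functions nor coordinate-wise SBX with tournament selection.
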